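# On the optimal complexity of corrected simplified Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected simplified Newton methods of Neumaier are the methods with an efficient line search whose directions satisfy, as an inequality, the angle recursion of the Fletcher-Reeves method. We show that this class contains a method of optimal iteration complexity for convex functions whose gradient has a known Lipschitz constant $L$. It needs $O(\sqrt{\kappa}\log\epsilon^{-1})$ iterations for strongly convex functions with a known bound $\kappa$ on the condition number. It needs $O(\sqrt{LR^2/\epsilon})$ iterations when the initial level set lies within distance $R$ of the minimizers. The method stores old gradients, takes prescribed short steps after each restart, and otherwise accepts any Wolfe or Goldstein step. It does not use Neumaier's restart test.

For methods that do use this test, the worst case on strongly convex functions is of order $\kappa^2\log\epsilon^{-1}$. It is attained by Neumaier's conjugate gradient method on a quadratic in three variables, for a suitable first direction and suitable efficient step sizes.

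**Keywords:** convex optimization, optimal complexity, conjugate gradients, efficient line search, minimum deviation principle, restart conditions

**2020 MSC Classification:** 90C25, 90C30, 90C60

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$, $n\ge2$, be a convex function that attains its minimum $\hat f$ and whose gradient satisfies

$$\|g(x)-g(x')\|\le L\|x-x'\|. \tag{1}$$

If $f$ is strongly convex with modulus $\mu>0$, we put $\kappa=L/\mu$. We study descent methods that compute one gradient per iteration and then move from the current point $x$ to $x+s$, where $s$ is a positive multiple of a search direction $p$. The *slope* of the direction, and of the step, is

$$\sigma=-g^Tp/\|p\|.$$

The steps are *efficient* (Warth & Werner [13]) if, for a fixed $\delta>0$,

$$f(x+s)\le f(x)-\delta\sigma^2. \tag{2}$$

Neumaier [10] proved global convergence of all methods with efficient steps whose slopes satisfy

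$$\frac1{\sigma^2}\le\frac1{\sigma_{\rm old}^2}+\frac K{\|g\|^2} \tag{3}$$

for some constant $K$. The case $K=1$ gives his *corrected simplified Newton methods*. The method of Fletcher & Reeves [4] with exact line searches satisfies (3) with $K=1$ and equality.

Neumaier obtained local linear convergence by also requiring a restart along $-g$ whenever one of the inequalities

$$\frac{g^Tp_{\rm old}}{g_{\rm old}^Tp_{\rm old}}\le\eta_1,\qquad \frac{g^Tg_{\rm old}}{\|g_{\rm old}\|^2}\le\eta_2 \tag{4}$$

fails; here $\eta_1>0$ and $0<\eta_2\le\frac12$. Neumaier, Kimiaei & Azmi [11] later proved global linear convergence of a restarted method of this type. Das Gupta, Freund, Sun & Taylor [2] gave nonasymptotic bounds for the Fletcher-Reeves method, and examples where it does no better than steepest descent. We know of no previous method satisfying (3) that is guaranteed to beat the order $\kappa\log\epsilon^{-1}$ of steepest descent on all strongly convex functions with (1).

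Without (3), the optimal order is $\sqrt\kappa\log\epsilon^{-1}$ (Nemirovsky & Yudin [8], Nesterov [9]). It is reached with line searches by Bubeck, Lee & Singh [1] and Drusvyatskiy, Fazel & Roy [3]. Karimi & Vavasis [5] reach it by switching between conjugate gradients and Nesterov's method.

These methods rely on gradient steps interleaved with moves towards an auxiliary point, and such moves may be nearly orthogonal to the gradient. Condition (3) forbids this pattern. A gradient step resets the slope to $\|g\|$, and while the gradient keeps its size, it takes about $\|g\|^2/\sigma^2$ iterations to get back to a small slope $\sigma$. Thus it is not clear whether (3) permits any acceleration.

In this paper we show that it permits full acceleration, already for $K=1$ (Theorem 4.2 and Corollary 4.3). Section 2 shows how to lower the slope without increasing the gradient. Section 3 contains the main tool, an accelerated iteration in which *all steps have the same slope*. Section 4 combines the two. Section 5 determines how slow a method can be that satisfies (2), (3) and the restart rule (4).

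Halving the norm of a convex combination of gradients is an idea from the conjugate subgradient method of Wolfe [14]. Our direction subproblem resembles those of the level methods of Lemaréchal, Nemirovskii & Nesterov [7], which Lan [6] accelerated by means of auxiliary sequences. In Section 3 the acceleration has a different source: a stored gradient is discarded as soon as its constraint becomes inactive.

**Notation.** We write $f_l=f(x^l)$ and $g^l=g(x^l)$. When the index is dropped, a bar marks the next iterate and the subscript "old" the previous one. All norms are Euclidean. A fixed positive definite preconditioner, as in [10], is covered by a linear change of variables. Two line search parameters $\beta,\eta$ with $0<\beta\le\frac12$ and $\beta<\eta<1$ are fixed throughout. The constants $C_1,C_2,C_3$, and those hidden in $O(\cdot)$ in Section 4, depend on $\beta$ and $\eta$ only.

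## 2 Lowering the slope

We use the standard inequalities [9, Theorem 2.1.5]

$$\frac1{2L}\|g(y)-g(x)\|^2\le f(y)-f(x)-g(x)^T(y-x)\le\frac L2\|y-x\|^2. \tag{5}$$

They imply

$$\|g(x)\|^2\le2L(f(x)-\hat f) \tag{6}$$

and

$$(1-\gamma L)\|g\|\le\|g(x-\gamma g)\|\le\|g\|\qquad\text{for }0<\gamma\le1/L. \tag{7}$$

The lower bound in (7) follows from (1). For the upper bound, put $h=g(x-\gamma g)-g$. Adding the left inequality of (5) to its version with $x,y$ interchanged gives $\|h\|^2\le-\gamma Lg^Th$, so that $2g^Th+\|h\|^2\le0$.

**2.1. Proposition.** *A method with efficient steps that starts along $-g$ and satisfies (3) with $K=1$ is a corrected simplified Newton method.*

*Proof.* Scale all directions such that $g^Tp=-1$, so that $\|p\|=1/\sigma$. The definition in [10] asks that $p$ be the point of this hyperplane closest to some vector $p_C$ with $\|p_C\|\le\|p_{\rm old}\|$. Take $p_C=p+g/\|g\|^2$. Then $p$ is the closest point, and $\|p_C\|^2=\sigma^{-2}-\|g\|^{-2}\le\|p_{\rm old}\|^2$. □

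Two kinds of steps $s=\ell u$ along a unit vector $u$ of slope $\sigma$ will occur. A *short step* has $\sigma/(16L)\le\ell\le\sigma/L$. By (5), it lowers $f$ by at least $\sigma\ell/2$. A *Wolfe step* satisfies

$$\bar f\le f-\beta\sigma\ell,\qquad \bar g^Tu\ge-\eta\sigma. \tag{8}$$

Wolfe steps exist since $f$ is bounded below, and by (1) they have $\ell\ge(1-\eta)\sigma/L$. Hence steps of both kinds satisfy

$$\sigma\|s\|\le(f-\bar f)/\beta, \tag{9}$$

and they are efficient with $\delta=\min(\frac1{32},\beta(1-\eta))/L$.

A Wolfe step can be found from function values alone, since by convexity the Goldstein condition $\beta\le(f-\bar f)/(\sigma\ell)\le\eta$ implies (8).

The next result replaces a gradient step by two steps of a smaller, prescribed slope.

**2.2. Lemma.** *Let $c=\sigma/\|g\|\in(0,\frac45]$. Starting at $x$, there are two consecutive short steps, both of slope $\sigma$, whose sum is $-\gamma g$ with $0<\gamma\le c^2/(2L)$.*

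*Proof.* Choose a unit vector $e$ orthogonal to $g$ and put

$$u_\pm(t)=-t\,g/\|g\|\pm\sqrt{1-t^2}\,e.$$

The first step is $\ell u_+(c)$ with $\ell=\sigma/(8L)$. It has slope $\sigma$ and changes the gradient by at most $\sigma/8$. At the new point, the slope of $u_-(t)$ therefore differs from $t\|g\|$ by at most $\sigma/8$. By continuity, it equals $\sigma$ for some $t\in[\frac78c,\frac98c]$.

The second step is $\ell'u_-(t)$ with $\ell'=\ell\sqrt{1-c^2}/\sqrt{1-t^2}$. Since $c\le0.8$ and $t\le0.9$, we have $0.6\,\ell\le\ell'\le2.3\,\ell$, so both steps are short. Their components along $e$ cancel, and

$$\gamma=(\ell c+\ell't)/\|g\|\le4\ell c/\|g\|=c^2/(2L).\qquad□$$

We call such a pair of steps a *detour*. By (7), the gradient norm at the end of a detour is no larger than at its start.

## 3 A minimum deviation principle with memory

The number of iterations will be bounded by means of the following inequality.

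**3.1. Lemma.** *Let $a_1,\dots,a_M>0$ and $b_1,\dots,b_M\ge0$. Suppose that for each $k$ there is an index $i$ with $0\le i<k$ and*

$$\sum_{i<j\le k}a_j\le a_k^2\sum_{i<j\le k}b_j. \tag{10}$$

*Then $M\le2\sqrt{AB}$, where $A=\sum a_j$ and $B=\sum b_j$.*

*Proof.* For $t>0$, let $E=\{k: a_k\le t\}$ and $F(t)=\sum_{k\in E}a_k$. Take the largest $k\in E$ and its interval $(i,k]$. Then take the largest element of $E$ not exceeding $i$ and its interval, and so on. These intervals are disjoint and cover $E$, so (10) gives $F(t)\le t^2B$. Also $F(t)\le A$. Hence

$$M=\sum_k a_k\int_{a_k}^\infty\frac{dt}{t^2}=\int_0^\infty\frac{F(t)}{t^2}\,dt\le\int_0^\infty\min\Big(B,\frac A{t^2}\Big)dt=2\sqrt{AB}.\qquad□$$

In [10], the search direction is the vector closest to a designed vector, subject to one linear condition from the current gradient. We impose such conditions for some old gradients as well.

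Fix a vector $r\ne0$ and put

$$w=-r/\|r\|,\qquad\tau=\|r\|/4. \tag{11}$$

Start with $J_{-1}=\emptyset$ at a point $x^0$ with $w^Tg^0\ge-\tau$. At $x^k$, compute

$$r^k=\text{the shortest vector in }\operatorname{conv}\big(\{r\}\cup\{g^j:j\in J_{k-1}\cup\{k\}\}\big), \tag{12}$$

and stop if $\|r^k\|\le\|r\|/2$. Otherwise let $u^k$ solve

$$\max\ w^Tu\quad\text{subject to}\quad\|u\|\le1,\quad u^Tg^j\le-\tau\ \ (j\in J_{k-1}\cup\{k\}). \tag{13}$$

Keep only the active constraints,

$$J_k=\{j\in J_{k-1}\cup\{k\}:(u^k)^Tg^j=-\tau\}, \tag{14}$$

and obtain $x^{k+1}$ by an arbitrary Wolfe step along $u^k$.

**3.2. Theorem.** *(i) Unless the iteration stops at $x^k$, the vector $u^k$ exists, is a unit vector, and has slope exactly $\tau$.*

*(ii) At each iterate $x^k$,*

$$(g^j)^T(x^j-x^k)\le(f_j-f_k)/\beta\qquad\text{for }j\in J_{k-1}\cup\{k\}. \tag{15}$$

*(iii) If $f_0-\hat f\le D$, the number of steps is at most*

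$$1+\frac{12}{(1-\eta)\sqrt\beta}\cdot\frac{\sqrt{LD}}\tau.$$

*Proof.* (i) Suppose $\|r^k\|>\|r\|/2=2\tau$, and put $z=-r^k/\|r^k\|$. Every vector $y$ in the convex hull in (12) has $y^Tz\le-\|r^k\|$. Thus

$$w^Tz>\tfrac12,\qquad z^Tg^j<-2\tau\quad(j\in J_{k-1}\cup\{k\}).$$

In particular, (13) is strictly feasible, and its optimal value $\pi_k=w^Tu^k$ lies in $(\frac12,1]$. There are nonnegative multipliers with

$$w=\nu_ku^k+\sum_{j\in J_k}\lambda_{kj}g^j,\qquad\nu_k(1-\|u^k\|)=0.$$

Let $\Lambda=\sum_j\lambda_{kj}$. Multiplication by $z$ gives $\frac12<\nu_k-2\tau\Lambda$, whence $\|u^k\|=1$. Multiplication by $u^k$ gives $\nu_k=\pi_k+\tau\Lambda\le1+\tau\Lambda$. Together these inequalities yield

$$\tfrac12<\nu_k<\tfrac32.$$

Moreover, for every unit vector $v$,

$$w^Tv-\pi_k=-\frac{\nu_k}2\|v-u^k\|^2+\sum_{j\in J_k}\lambda_{kj}(v^Tg^j+\tau). \tag{16}$$

We show by induction that $k\in J_k$, which says that the slope is $\tau$. If $J_0$ were empty, we would have $u^0=w$ and $w^Tg^0<-\tau$, contrary to the choice of $x^0$.

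Let $k\ge1$. The previous step had slope $\tau$, so (8) gives

$$(u^{k-1})^Tg^k+\tau\ge(1-\eta)\tau>0. \tag{17}$$

Hence $d=u^k-u^{k-1}\ne0$. Put $a_k=\pi_{k-1}-\pi_k$, and apply (16) at index $k-1$ with $v=u^k$. The sum is nonpositive since $u^k$ is feasible in (13), and therefore

$$a_k\ge\|d\|^2/4>0.$$

Next apply (16) at index $k$ with $v=u^{k-1}$. The terms with $j<k$ vanish, since these indices belong to $J_{k-1}$. As $a_k>0$, a term with $j=k$ must be present. Thus $k\in J_k$. With $\lambda_k=\lambda_{kk}$, the same identity and (17) give

$$(1-\eta)\tau\lambda_k\le a_k+\tfrac34\|d\|^2\le4a_k. \tag{18}$$

(ii) An index that leaves the set never returns. So $j\in J_{k-1}$ implies $(u^l)^Tg^j=-\tau$ for all $l$ with $j\le l<k$. By (9),

$$(g^j)^T(x^j-x^k)=\tau\sum_{j\le l<k}\|x^{l+1}-x^l\|\le(f_j-f_k)/\beta.$$

The case $j=k$ is trivial.

(iii) Suppose that steps are taken from $x^0,\dots,x^M$, and let $1\le k\le M$. We choose an index $i<k$ and a vector $h$ as follows.

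- If $J_k=\{k\}$, put $i=0$ and $h=g^k$. Then $\|h\|^2\le2LD$ by (6).
- Otherwise, let $i$ be the largest index in $J_k\setminus\{k\}$, and put $h=g^k-g^i$. Then $\|h\|^2\le2L(f_i-f_k)/\beta$ by (5) and (15).

In both cases $J_k\setminus\{k\}\subseteq J_i$. Hence, for $v=u^i$, only the term $j=k$ remains in the sum in (16). Furthermore,

$$(u^i)^Tg^k+\tau=(u^i-u^k)^Tg^k=(u^i-u^k)^Th,$$

because in the second case the constraint $i$ is active at both $u^i$ and $u^k$. Consequently

$$\pi_i-\pi_k\le-\tfrac14\|u^i-u^k\|^2+\lambda_k\|h\|\,\|u^i-u^k\|\le\lambda_k^2\|h\|^2.$$

The left side is $\sum_{i<j\le k}a_j$. By (18) and the bounds on $\|h\|$, condition (10) holds with

$$b_1=\Gamma(f_0-f_1+D),\qquad b_j=\Gamma(f_{j-1}-f_j)\quad(j\ge2),\qquad\Gamma=\frac{32L}{\beta(1-\eta)^2\tau^2}.$$

Here $A=\pi_0-\pi_M\le\frac12$ and $B\le2\Gamma D$. Lemma 3.1 gives $M\le2\sqrt{\Gamma D}$, which proves the assertion. □

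The rule (14) is what produces the square root in (iii). Every stored gradient has been active since it was computed. Its distance from the current gradient is therefore controlled by the decrease of $f$ during its own lifetime.

## 4 An optimal method

The method works in cycles, each of which at least halves the norm of a convex combination $r$ of the gradients seen so far. A cycle first makes the gradient moderately small. It then lowers the slope to $\tau$ by detours, turns the search direction towards $w$, and finally runs the iteration of Section 3.

**4.1. Algorithm.** *Constant slope method*

**Purpose:** reduces $f(x)-\hat f$ for a convex function with (1)

**Input:** $x$ (starting point), $L$ (Lipschitz constant), $N\ge1$ (number of steps)

**start:** $r=g(x)$

**repeat** the following cycle, with $w,\tau$ from (11) and an empty index set:

1. Take steps $s=-g/(4L)$. Stop after the first number $m\ge1$ of such steps for which the new gradient satisfies $\|g\|^2\le m\tau^2$.
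2. While $\sigma:=(\sigma_{\rm old}^{-2}+\|g\|^{-2})^{-1/2}>\tau$, make a detour of slope $\sigma$.
3. While $g^Tw<-\tau$, take a Wolfe step along a unit vector $u$ with $g^Tu=-\tau$. The first such $u$ is arbitrary. Each later one is chosen on a shortest arc of the unit sphere from $u_{\rm old}$ to $w$.
4. Run the iteration (12)–(14).

Before every step, in all four stages, compute the vector (12). If its norm is at most $\|r\|/2$, replace $r$ by it and end the cycle.

**stop** as soon as $N$ steps have been taken or $r=0$.

**4.2. Theorem.** *Algorithm 4.1 is a well-defined corrected simplified Newton method. If it starts at $x^0$ and ends at $x$, then for every minimizer $\hat x$,*

$$f(x)-\hat f\le\Big(1-\frac\beta9\Big)(f_0-\hat f)+C_1\frac{L\|x-\hat x\|^2}{N^2}. \tag{19}$$

*Proof.* Put $D=f_0-\hat f$.

(a) *The steps exist and satisfy (3).* Whenever a step is taken, the test has failed, so $\|g\|>2\tau$. At the start of a cycle, $r$ is the shortest vector in a convex set containing the current gradient. Hence the test fails there, and every cycle takes at least one step.

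The steps of stage 1 are short and have $\sigma=\|g\|$, so they satisfy (3) with $K=1$.

In stage 2 we must check that $c=\sigma/\|g\|\le\frac45$. At the first detour, (7) gives $\|g\|\ge\frac34\|g_{\rm old}\|=\frac34\sigma_{\rm old}$, so $c^{-2}\ge\frac9{16}+1=\frac{25}{16}$. If a detour has ratio $c$, then by Lemma 2.2 and (7) the next ratio $c'$ satisfies

$$(c')^{-2}\ge(1-c^2/2)^2c^{-2}+1\ge c^{-2}.$$

Thus Lemma 2.2 always applies. The first step of a detour satisfies (3) with equality, and the second keeps the slope.

When stage 2 ends, (3) permits the slope $\tau$, and all further steps of the cycle have this slope. The first direction of stage 3 exists since $\|g\|>\tau$ and $n\ge2$. The later ones exist by continuity, since

$$g^Tu_{\rm old}\ge-\eta\tau>-\tau>g^Tw. \tag{20}$$

Stage 4 begins with $g^Tw\ge-\tau$, so Theorem 3.2 applies. All steps are short steps or Wolfe steps, and Proposition 2.1 gives the first assertion.

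(b) *Length of a cycle.* Put $Z=\sqrt{LD}/\tau$. Since $4\tau=\|r\|\le\|g^0\|\le\sqrt{2LD}$, we have $Z>1$.

In stage 1 the gradient norms do not increase, by (7). Each of the first $m-1$ steps therefore starts with $\|g\|^2>(m-1)\tau^2$, and lowers $f$ by at least $\|g\|^2/(8L)$. Hence $(m-1)^2\tau^2\le8LD$, that is, $m\le1+\sqrt8\,Z$. The same bound holds if the stage is interrupted after $m$ steps.

Every detour starts with $\|g\|^2\le m\tau^2$. So the $j$th detour has $\tau^{-2}>\sigma^{-2}\ge j/(m\tau^2)$, and stage 2 has fewer than $2m$ steps.

In stage 3, (20) and (6) give

$$\|u-u_{\rm old}\|\ge\frac{(1-\eta)\tau}{\|g\|}\ge\frac{1-\eta}{\sqrt2\,Z}.$$

The angle between $u$ and $w$ decreases by at least this amount in each step after the first. So there are at most $1+\pi\sqrt2\,Z/(1-\eta)$ steps.

Stage 4 has $O(Z)$ steps by Theorem 3.2. Altogether, a cycle has $O(\sqrt{LD}/\|r\|)$ steps. Since $\|r\|$ is at least halved from one cycle to the next, these bounds sum to at most twice the last one. Thus, when the algorithm stops, either after $N$ steps or with $r=0$,

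$$\|r\|\le C_2\sqrt{LD}/N. \tag{21}$$

(c) *The vector $r$ is an approximate subgradient.* We claim that at all times

$$f(y)\ge f(x)+r^T(y-x)-\frac4\beta\big(f_0-f(x)\big)\qquad\text{for all }y. \tag{22}$$

At the start this is convexity. Every step has slope $\sigma\ge\tau=\|r\|/4$, so (9) gives $r^Ts\ge-4(f-\bar f)/\beta$. Hence (22) survives each step.

By convexity and (15), inequality (22) also holds with $r$ replaced by the current gradient or by any stored gradient. It therefore holds for all vectors in the convex hull in (12), and survives each change of $r$.

(d) Put $y=\hat x$ in (22), and write $\Delta=f(x)-\hat f$ for the final point. By (21),

$$\Delta\le\frac4\beta(D-\Delta)+\frac{C_2\sqrt{LD}\,\|x-\hat x\|}N\le\frac4\beta(D-\Delta)+\frac D2+\frac{C_2^2L\|x-\hat x\|^2}{2N^2}.$$

Solving for $\Delta$ gives (19), since $(8+\beta)/(8+2\beta)\le1-\beta/9$. □

Each run of Algorithm 4.1 begins along $-g$, which (3) always allows. Hence a sequence of runs, each starting where the previous one ended, is again a corrected simplified Newton method.

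**4.3. Corollary.** *Let $q=1-\beta/18$.*

*(i) Let $f$ be strongly convex, and use $N=\lceil6\sqrt{C_1\kappa/\beta}\,\rceil$ in every run. For $0<\epsilon\le\frac12$, the error $f-\hat f$ is reduced by the factor $\epsilon$ within $O(\sqrt\kappa\log\epsilon^{-1})$ iterations.*

*(ii) Suppose that every point with $f(x)\le f_0$ is within distance $R$ of a minimizer, and use $N=\lceil q^{-j/2}\rceil$ in run $j=0,1,\dots$. For $0<\epsilon\le LR^2$, we have $f-\hat f\le\epsilon$ within $O(\sqrt{LR^2/\epsilon})$ iterations. The number $R$ need not be known.*

*Proof.* Let $D_j$ be the error at the start of run $j$.

(i) At the end of run $j$ we have $\|x-\hat x\|^2\le2D_j/\mu$. So (19) gives $D_{j+1}\le qD_j$.

(ii) Here $D_0\le LR^2/2$ and $D_{j+1}\le(1-\beta/9)D_j+C_1LR^2q^j$. By induction, $D_j\le C_3LR^2q^j$ with $C_3=\max(\frac12,18C_1/\beta)$. The first $j$ runs take $O(q^{-j/2})$ steps. □

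Both orders are best possible. For $\kappa\ge2$, small $\epsilon$ and sufficiently large $n$, every deterministic first order method needs at least a constant times $\sqrt\kappa\log\epsilon^{-1}$ gradients on some convex quadratic with condition number $\kappa$ (see [8]; cf. [9, Section 2.1.4]). On a quadratic, one extra gradient determines $f$ along a whole search line, so line searches do not affect this order. The lower bound for (ii) follows by taking $f_0-\hat f$ to be a large fixed multiple of $\epsilon$, and $\mu=2(f_0-\hat f)/R^2$.

The corollary counts iterations, and hence gradients. In case (i), bisection finds a Goldstein step with $O(\log2\kappa)$ function values. Indeed, the quotient $(f-\bar f)/(\sigma\ell)$ decreases from 1 to a nonpositive value on $0<\ell\le2\sigma/\mu$, with Lipschitz constant at most $L/(2\sigma)$.

The subproblems (12) and (13) need no evaluations of $f$. However, we have no constant bound on the number of stored gradients, and we make no claim about practical speed.

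## 5 The worst case under the restart conditions

Algorithm 4.1 does not restart when (4) fails. We now determine the rate guaranteed by (2), (3) and this restart rule. Following the constants through the proof in [10] gives order $\kappa^3\log\epsilon^{-1}$ when $\delta$ is a fixed multiple of $1/L$. The correct order is $\kappa^2\log\epsilon^{-1}$.

The conjugate gradient method of [10] takes $p=p_{\rm old}-\lambda g$, with $\lambda$ determined by $g^Tp=-1$. Like the planar example of Powell [12], our example for this method is a spiral whose first direction is not $-g$. Such a start is allowed in the convergence theorem of [10], although the algorithm stated there begins along $-g$.

**5.1. Theorem.** *(i) Let $f$ be strongly convex. Suppose that a method satisfies (2) and (3), and searches along $-g$ whenever the second inequality in (4) fails. Then every step after the first satisfies*

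$$\bar f-\hat f\le\Big(1-\frac{2\delta L}{\kappa(4\kappa+K)}\Big)(f-\hat f).$$

*(ii) For every $\kappa\ge2$ there are a quadratic in three variables with condition number $\kappa$, a starting point, a first direction, and step sizes satisfying (2) with $\delta=1/(8L)$, for which the conjugate gradient method of [10] never violates (4) and has*

$$f_l-\hat f=(1-\kappa^{-2})^{2l}(f_0-\hat f)>0\qquad\text{for all }l.$$

*Proof.* (i) If the second inequality in (4) holds, then $\|g\|\le\|g-g_{\rm old}\|$. Since $f\le f_{\rm old}$, strong convexity gives $\|s_{\rm old}\|\le2\sigma_{\rm old}/\mu$. Hence, by (5),

$$\|g\|^2\le2L\sigma_{\rm old}\|s_{\rm old}\|\le4\kappa\sigma_{\rm old}^2.$$

Now (3) gives $\sigma^2\ge\|g\|^2/(4\kappa+K)$, and this also holds for a step along $-g$. The assertion follows from (2) and $\|g\|^2\ge2\mu(f-\hat f)$.

(ii) Identify $\mathbb{R}^3$ with $\mathbb{C}\times\mathbb{R}$, and let $f(z,y)=\frac12(|z|^2+\kappa y^2)$, so that $L=\kappa$. Put

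$$\rho=1-\kappa^{-2},\qquad h=(1+\rho)^2/\kappa.$$

Since $(1-\rho)^2\le h\le(1+\rho)^2$, there is a $\zeta\in\mathbb{C}$ with $|\zeta|=\rho$ and $|1-\zeta|^2=h$. Define

$$x^l=\big(\zeta^l,(-\rho)^l/\kappa\big),\qquad\text{so that}\quad g^l=\big(\zeta^l,(-\rho)^l\big),\quad f_l=\rho^{2l}f_0.$$

The numbers $\zeta$ and $-\rho$ solve $\xi^2-(1+\rho^2-h\omega)\xi+\rho^2=0$ for $\omega=1$ and $\omega=\kappa$, respectively. Hence the steps $s^l=x^{l+1}-x^l$ satisfy $s^l=\rho^2s^{l-1}-hg^l$. Moreover, $-(g^l)^Ts^l=a\rho^{2l}$, where

$$a=\frac{1-\rho^2+h}2+\frac{1+\rho}\kappa,\qquad\frac{1+\rho}\kappa\le a\le\frac94\cdot\frac{1+\rho}\kappa.$$

Thus $p^l=s^l/(a\rho^{2l})$ has $(g^l)^Tp^l=-1$, and $p^l-p^{l-1}$ is a multiple of $g^l$. These are the directions of the conjugate gradient method.

Each step is obtained from the previous one by a symmetry of $f$ and a scaling by $\rho$. So it suffices to check (2) and (4) once. From $\|s^0\|^2\ge h$ we get $\sigma_0^2\le a^2/h\le6/\kappa$, whence

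$$f_0-f_1\ge\frac{1-\rho^2}2\ge\frac7{8\kappa^2}\ge\frac{\sigma_0^2}{8L}.$$

Finally, $(g^1)^Tg^0=\operatorname{Re}\zeta-\rho\le0$, and since $f$ is quadratic,

$$(g^1)^Ts^0=a-2(f_0-f_1)=a-\frac{1+\rho}{\kappa^2}\Big(1+\frac1\kappa\Big)\ge0.$$

Both quotients in (4) are therefore nonpositive. □

## Conclusion

The convergence condition (3) costs at most a constant factor in the number of iterations for smooth convex minimization with known $L$. Already with $K=1$, and with a line search that uses function values only, it admits a method of the optimal order $\sqrt\kappa\log\epsilon^{-1}$, given a bound $\kappa$ on the condition number. The acceleration comes from a minimum deviation principle that retains the continuously active gradients and keeps the slope constant.

What efficient steps, (3) and the restart rule (4) guarantee by themselves is much weaker. The order is $\kappa^2\log\epsilon^{-1}$, and this cannot be improved if the first direction is arbitrary.

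Two questions are not settled here. One is whether the optimal order can be reached by a method that also obeys the restart rule (4). The other is whether it can be reached under (3) when every step, including those after a restart, is chosen by an arbitrary Wolfe or exact line search.
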